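# Aspiration levels in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts binary outcomes by following one theory at a time. Before seeing any data, she lists theories, possibly with repetitions, and attaches an aspiration level to each entry. She then uses the first entry whose likelihood meets its level. We show that, for every set of data-generating processes and every prediction strategy, some such list makes at most twice as many expected errors as the strategy, up to one additional error and a constant rescaling of the horizon. Errors are departures from the predictions of an agent who knows the process. One list serves all processes in the set and all horizons, and the factor two is optimal. The likelihood is discounted, arbitrarily mildly, unless probabilities are bounded away from 0 and 1. For processes that do not linger near even odds, it follows that subjective reasoning of this kind is effective whenever any method is.

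## 1. Introduction

### 1.1 The reach of subjective reasoning

Many theories fit the same observations, and they disagree about what comes next. Gilboa and Samuelson (2012) argue that an agent in this position needs a preference among theories that does not come from the data. In their model, reliance on fit alone earns the payoff of a coin toss. The agent earns the full-information payoff in the long run if she combines fit with a *discriminating* subjective order, one that ranks only finitely many theories weakly above any given theory.

Their positive results (Propositions 2, 6, and 7) require the possible processes to form a countable set, and to be either deterministic or subject to a constant error rate. They also sketch an extension to error rates whose averages converge.

Many problems that can be solved meet none of these conditions. An economic law may admit rare exceptions at arbitrary dates, or hold with a reliability that never settles down. Is there anything that an agent could learn by other means, but cannot learn by ranking theories in advance and checking their fit?

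### 1.2 Rankings and aspiration levels

We make one change in the agent's reasoning: the standard of fit may differ across theories. She writes down a sequence of entries, each consisting of a theory and an aspiration level, in the spirit of Simon (1955). In each period she adopts the first theory whose fit reaches the level written next to it. A theory may reappear further down with a more forgiving level. We call such a sequence a *ranking*.

The ranking is never revised, and fit is measured by likelihood. The agent does not average theories, keep a record of her past choices, or inspect what a theory is about to predict before adopting it.

### 1.3 Results

Let $D$ be any set of processes. The agent's theories must belong to $D$. If the probabilities in $D$ are bounded away from 0 and 1, fit can be the plain likelihood. Otherwise we multiply the likelihood of $n$ observations by $\delta^n$, for any fixed $\delta<1$. We reach three conclusions.

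- **Rankings are within a factor of two of every strategy.** Given any strategy, there is a ranking whose expected errors over $N$ periods are at most one plus twice the strategy's expected errors over $KN$ periods. Here $K$ is a constant, and the bound holds for all $N$ and all processes in $D$. For processes whose average log-likelihood converges in probability to a constant, the horizons can be taken equal at a cost of $o(N)$. No likelihood-based selection procedure can guarantee a smaller factor.

- **Countability and constant error rates are unnecessary.** Suppose that no process in $D$ spends a nonvanishing share of its time arbitrarily near even odds. Then some ranking earns the full-information payoff throughout $D$ if and only if some strategy does. The condition on even odds cannot be dropped.

- **Learning is fast in the countable case.** Given a discriminating order on a countable set of processes with a common constant error rate, there is a ranking whose total expected payoff loss is at most logarithmic in the rank of the true process.

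The first conclusion, Proposition 3, is our main result. It asserts that *some* ranking works, whereas Gilboa and Samuelson can accommodate *every* discriminating order. Example 1 shows that the choice of order matters once countability is abandoned.

Section 2 presents the model. Section 3 treats deterministic processes, Section 4 treats random ones, and Section 5 examines the limits of the results.

Two lines of earlier work are closest to ours. The first selects a single theory by penalized likelihood, or minimum description length. Poland and Hutter (2005) and Hutter (2009) show that this rule learns every countable set of processes, with no restriction on error rates. Its worst-case total squared error is exponentially larger than the Bayesian bound of Solomonoff (1978), and Hutter identifies countability as the chief limitation of his theorem. The second line allows arbitrary sets, but averages over theories. Ryabko (2010, 2018) shows that a Bayesian mixture over a countable subset can nearly match any forecaster under logarithmic loss. Noguchi (2015) characterizes the sets with which a prior can weakly merge. Our results allow arbitrary sets while selecting a single theory. They concern the agent's payoff, and they apply even when no forecaster can learn the probabilities. For deterministic laws, Lu (2026) characterizes learning with finitely many errors by an order on finite sets of observations.

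A ranking is an infinite decision list (Rivest 1987). We borrow the idea of improving such a list by placing a new entry at its front from Tosh and Hsu (2022) and Globus-Harris, Kearns, and Roth (2022), who seek accuracy on many subgroups of a population. Kim et al. (2022) use subgroup guarantees of another kind to obtain guarantees under other distributions. What we add is the use of likelihood level sets as the subgroups, and the construction of one discriminating list for all horizons.

## 2. The model

### 2.1 Observations and theories

An outcome $y_n\in\{0,1\}$ is revealed at the end of each period $n=0,1,\dots$. Gilboa and Samuelson also have a fixed sequence of inputs, which we suppress. Let $H$ be the set of finite binary strings, let $|h|$ be the length of $h$, and let $h_n=(y_0,\dots,y_{n-1})$.

A *theory*, or *data-generating process*, is a function $t:H\to[0,1]$ giving the probability that the next outcome is 1. Its likelihood is
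$$L(t,h_n)=\prod_{j<n}\big[t(h_j)y_j+(1-t(h_j))(1-y_j)\big].$$
We write $P_d$ and $E_d$ for probability and expectation under the process $d$, so that $L(d,h)$ is the probability of reaching $h$.

The set $D$ of possible processes is nonempty and otherwise arbitrary. Let $H_D$ be the set of histories that have positive likelihood under some member of $D$. This set is countably infinite. We write $D_0$ for the processes with values in $\{0,1\}$, and $D_\varepsilon$ for those with values in $\{\varepsilon,1-\varepsilon\}$, where $0<\varepsilon<1/2$.

### 2.2 Payoffs

A correct prediction pays 1 and an incorrect one pays 0. An agent who uses theory $t$ at $h$ predicts 1 with probability $a(t,h)$, which equals $1$, $1/2$, or $0$ according as $t(h)$ is above, at, or below $1/2$.

A *strategy* is any function $\sigma:H\to[0,1]$ giving the probability of predicting 1. It need not be derived from theories. Its expected number of *errors* is
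$$M_N(d,\sigma)=E_d\sum_{n<N}|\sigma(h_n)-a(d,h_n)|.$$
Its expected payoff loss, relative to an agent who knows $d$, is
$$R_N(d,\sigma)=E_d\sum_{n<N}|2d(h_n)-1|\,|\sigma(h_n)-a(d,h_n)|.$$
We call $\sigma$ *effective at $d$* if $R_N(d,\sigma)/N\to0$.

The long-run payoff $\Pi(d,\sigma)$ is a fixed Banach limit of the average expected payoffs. For $d\in D_\varepsilon$, the average expected payoff over $N$ periods is
$$1-\varepsilon-(1-2\varepsilon)M_N(d,\sigma)/N. \tag{1}$$

### 2.3 Rankings

Fix $\delta\in(0,1]$ and define the *fit* of $t$ at $h$ by
$$s(t,h)=\delta^{|h|}L(t,h).$$
At any history, fit orders theories exactly as likelihood does. It is thus an objective criterion in the sense of Gilboa and Samuelson. Fit never increases along a path.

An *entry* is a pair $(t,c)\in D\times(0,1]$. It *accepts* $h$ if $s(t,h)\ge c$. A *ranking* is a sequence of entries
$$\Lambda=\big((t_1,c_1),(t_2,c_2),\dots\big)$$
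such that every $h\in H_D$ is accepted by some entry. At $h$ the agent uses the theory $t^\Lambda_h$ of the first entry that accepts $h$. We write $M_N(d,\Lambda)$, $R_N(d,\Lambda)$, and $\Pi(d,\Lambda)$ for the resulting strategy.

A ranking is subjective, since it does not depend on the history. It is discriminating, since each entry has finitely many predecessors.

## 3. Deterministic processes: Dispensing with countability

Suppose that $D\subset D_0$ and $\delta=1$. Aspiration levels then play no role. The agent uses the first unrefuted theory, just as in Proposition 2 of Gilboa and Samuelson. This is the method of enumeration of Gold (1967), and the following elementary observation previews our main result.

**Proposition 1.** *Let $D\subset D_0$ and $\delta=1$. For every strategy $\sigma$ there is a ranking $\Lambda$ such that, for all $d\in D$ and $N\ge1$,*
$$M_N(d,\Lambda)\le 2M_N(d,\sigma)+1+\log_2N.$$

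When $D$ is uncountable, the agent may never reach the true theory. It is enough that each refutation leads her to a theory that imitates $\sigma$ for a long time. Not every order does this.

**Example 1.** Let $D$ consist of the deterministic processes whose paths contain 0 with limiting frequency zero. Always predicting 1 is effective throughout $D$, and hence so is some ranking.

Now take any countable $T\subset D$ that contains a theory consistent with each finite history. Choose $d\in D$ whose path is not that of any member of $T$. For each $n$, choose $t_n\in T$ that first departs from this path in period $n$, and list $t_0,t_1,\dots$. Enumerate the remaining members of $T$. If the $k$th of them is refuted in period $n_k$, insert it between $t_j$ and $t_{j+1}$, where $j=\max\{k,n_k\}$.

The result is a discriminating order on $T$. Under $d$, the agent uses $t_n$ in period $n$ and is always wrong. ♦

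## 4. Random processes: Matching an arbitrary strategy

### 4.1 A fixed horizon

Randomness creates a new difficulty. An entry placed in the ranking to handle one history also accepts every other history at which its theory fits as well. At those histories it may displace a better theory.

There is a simple way around this when the horizon $N$ is known. Take $\delta=1$. Choose a ranking that minimizes the *unweighted* amount of disagreement with $\sigma$,
$$\sum_{h\in H_D,\ |h|<N}|a(t^\Lambda_h,h)-\sigma(h)|.$$
The sum takes finitely many values, so a minimizer exists. Placing an entry $(d,c)$ at the front cannot reduce the sum. Hence
$$\sum_{|h|<N,\ L(d,h)\ge c}\Big[|a(t^\Lambda_h,h)-\sigma(h)|-|a(d,h)-\sigma(h)|\Big]\le0.$$
Integrating over $c\in(0,1]$ gives each history the weight $L(d,h)$, which is its probability under $d$. The selected theories therefore disagree with $\sigma$ no more, in expectation, than the true theory does. The triangle inequality yields $M_N(d,\Lambda)\le2M_N(d,\sigma)$ for every $d\in D$.

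### 4.2 One ranking for all horizons

This argument does not survive a naive passage to the limit. As $N$ grows, new entries may keep moving to the front, so that in the end no entry comes first. We prevent this by limiting how early a very forgiving entry may appear. The limits can be made so loose that their total cost is negligible.

Let $\kappa=\sup_{t\in D,\,h\in H}\max\{t(h),1-t(h)\}$.

**Assumption 1.** $\delta\kappa<1$.

With $\delta<1$, this holds for *every* set $D$. With $\delta=1$, it holds when probabilities are bounded away from 0 and 1, and in particular when $D\subset D_\varepsilon$. Its role is to ensure that each entry accepts only finitely many histories.

Let $\tau(d,c)=\min\{n:s(d,h_n)<c\}$ be the period in which the fit of $d$ first falls below $c$. Under Assumption 1 this is a bounded stopping time.

**Proposition 2.** *Let Assumption 1 hold. For every function $\ell:D\times H\to[0,1]$ and every $\eta>0$, there is a ranking $\Lambda$ such that, for all $d\in D$ and $c\in(0,1]$,*
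$$E_d\sum_{n<\tau(d,c)}\big[\ell(t^\Lambda_{h_n},h_n)-\ell(d,h_n)\big]\le\eta. \tag{2}$$

Think of $\ell(t,h)$ as the fine that a critic imposes for using theory $t$ at history $h$. The critic may reason in any way at all. The proposition says that the agent can anticipate him with a fixed ranking, and pay essentially no more than she would by always announcing the true theory.

### 4.3 The main result

We now let the critic fine the agent for disagreeing with $\sigma$, and convert (2) to calendar time. Fix an integer
$$K>\frac{\log(4/\delta)}{\log(1/(\delta\kappa))}.$$
For instance, $K=2$ serves for every $D$ when $\delta<1/4$.

**Proposition 3.** *Let Assumption 1 hold. For every strategy $\sigma$ there is a ranking $\Lambda$ with the following properties for every $d\in D$.*

*(i) For all $N\ge1$,*
$$M_N(d,\Lambda)\le2M_{KN}(d,\sigma)+1.$$

*(ii) If $\frac1n\log L(d,h_n)$ converges in $P_d$-probability to a constant, then*
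$$M_N(d,\Lambda)\le2M_N(d,\sigma)+o(N).$$

The comparison is made process by process. If the errors of $\sigma$ are bounded at one process, logarithmic at a second, and of order $\sqrt N$ at a third, the same ranking attains all three rates. Nothing requires $\sigma$ to be effective anywhere.

### 4.4 When is effective learning possible?

Errors are nearly free when the odds are nearly even. To pass from errors to payoffs, we call $d$ *decisive* if
$$\lim_{\zeta\downarrow0}\ \limsup_{N\to\infty}\frac1N\sum_{n<N}P_d\big(|2d(h_n)-1|<\zeta\big)=0.$$
Every process that is bounded away from $1/2$ is decisive, including all members of $D_0$ and $D_\varepsilon$.

**Proposition 4.** *Let Assumption 1 hold, let $\sigma$ be a strategy, and let $\Lambda$ be the ranking of Proposition 3.*

*(i) The ranking is effective at every decisive $d\in D$ at which $\sigma$ is effective. Thus, if all members of $D$ are decisive, some ranking is effective throughout $D$ if and only if some strategy is.*

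*(ii) If $D\subset D_\varepsilon$, then for every $d\in D$,*
$$(1-\varepsilon)-\Pi(d,\Lambda)\le2\big[(1-\varepsilon)-\Pi(d,\sigma)\big].$$

Part (i) replaces countability with the weakest possible condition, namely that the problem can be solved at all. This condition is strictly weaker than the ability to learn the probabilities.

**Example 2.** Fix countably many deterministic laws. Let $D$ be any set of processes, each of which follows one of these laws with an error rate that varies with the history in $[0.1,0.4]$. Average error rates need not converge.

Exponential weighting gives a strategy whose expected average payoff, along every sequence, is asymptotically at least that of each law (see Cesa-Bianchi and Lugosi 2006). This strategy is effective throughout $D$. Hence so is some ranking of members of $D$, with the plain likelihood as its measure of fit.

Yet if $D$ contains all such processes, no forecaster learns the probabilities. Given a forecaster, some member of $D$ always takes whichever of the error rates $0.1$ and $0.4$ is farther from the forecast. The forecast then misses by at least $0.15$ in every period. ♦

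### 4.5 The speed of learning

Proposition 2 also applies to probability forecasts. For $\rho:H\to[0,1]$, let
$$Q_N(d,\rho)=E_d\sum_{n<N}(\rho(h_n)-d(h_n))^2.$$
Define $Q_N(d,\Lambda)$ by using the forecast $t^\Lambda_h(h)$.

**Proposition 5.** *Let Assumption 1 hold.*

*(i) For every $\rho$ there is a ranking $\Lambda$ such that $Q_N(d,\Lambda)\le4Q_{KN}(d,\rho)+2$ for all $d\in D$ and $N\ge1$.*

*(ii) If $D$ is countable and $w$ is a strictly positive prior on $D$, there is a ranking $\Lambda$ such that, for all $d\in D$ and $N\ge1$,*
$$Q_N(d,\Lambda)\le2\log\frac1{w(d)}+2.$$

*(iii) Let $D\subset D_\varepsilon$ be countable, with a discriminating order, and let $r(d)$ be the number of theories ranked weakly above $d$. There is a ranking $\Lambda$ such that, for all $d\in D$ and $N\ge1$,*
$$R_N(d,\Lambda)\le\frac{2\log\big(r(d)(r(d)+1)\big)+2}{1-2\varepsilon}.$$

For the rule that selects the theory of highest posterior probability, the counterpart of (ii) is of order $1/w(d)$, and that order is attained (Poland and Hutter 2005). A ranking recovers the logarithmic Bayesian bound up to constants while still using one theory at a time.

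Part (iii) is set in the environment of Gilboa and Samuelson's Proposition 7, where the *average* loss is shown to vanish. Here the *total* loss is bounded. The ranking is built from the given order, but it need not list the theories in that order.

## 5. Discussion

### 5.1 The factor two and the role of decisiveness

The bound in Proposition 4(ii) is attained. Let $D=D_\varepsilon$ and let $\sigma$ toss a coin. For any ranking, the process $d(h)=1-t^\Lambda_h(h)$ holds the agent to the payoff $\varepsilon$, which is twice as far from $1-\varepsilon$ as is $1/2$.

One might blame this on the agent's failure to randomize, or on her crude use of the evidence. Neither is responsible. Call a procedure *likelihood-based* if the theory it selects from $D$ depends only on the date, an independent random device, and the probabilities that the theories in $D$ assigned to each past outcome. Rankings are likelihood-based, as is sampling from a posterior. So are penalized likelihood and the subjective relations of Gilboa and Samuelson, when ties are broken without further reference to the history.

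**Proposition 6.** *(i) For every $\alpha<2$, there are a strategy $\sigma$ and a set $D$ of processes, all with values in $\{1/4,1/2,3/4\}$ and all satisfying the hypothesis of Proposition 3(ii), with the following property. For every likelihood-based procedure $\pi$, some $d\in D$ has*
$$\limsup_N\frac{M_N(d,\pi)}N>\alpha\lim_N\frac{M_N(d,\sigma)}N>0.$$
*The same holds with $R$ in place of $M$.*

*(ii) There is a set of processes with values in $\{1/2,3/4\}$ throughout which always predicting 1 is effective, but throughout which no likelihood-based procedure is effective.*

The reason is that an observation to which every theory gives even odds leaves no trace in the likelihoods. The theories may nonetheless condition their next predictions on it.

### 5.2 Repeated theories

A ranking orders entries, and several entries may share a theory. Repetition is unnecessary if, for every $d\in D$ and every $n$, infinitely many members of $D$ agree with $d$ on all histories of length at most $n$. The members of $D_\varepsilon$ with computable predictions form such a set.

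Under Assumption 1, the behavior of an entry is determined by its theory's values on finitely many histories. We can therefore replace the theories, one at a time, by distinct theories with the same values there. Propositions 3–5 then hold for a strict discriminating order on a countable set of theories, with one aspiration level for each.

### 5.3 Remaining questions

Our rankings depend on $D$ and on the strategy to be matched. They are obtained by a compactness argument, and we do not claim that they are computable. The guarantees are in expectation, as is the payoff criterion of Gilboa and Samuelson. Finally, we do not know whether Proposition 4(i) holds with $\delta=1$ for all random processes whose probabilities are not bounded away from 0 and 1.

## Appendix: Proofs

**Proof of Proposition 1.** Define a prediction $\varphi(h)$ for each $h\in H_D$. If only one of $h0$ and $h1$ belongs to $H_D$, let $\varphi(h)$ be that outcome. Otherwise let $\varphi(h)=1$ if and only if $\sigma(h)\ge1/2$. Whenever $\varphi$ errs on the path of $d\in D$, the second case applies and $|\sigma(h)-d(h)|\ge1/2$. Hence $\varphi$ errs at most $2M_N(d,\sigma)$ times in $N$ periods.

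Go through the histories $g\in H_D$ in order of length. If no theory listed so far is consistent with $g$, append a theory $t_g\in D$ whose path begins with $g$ and follows $\varphi$ in periods $|g|,\dots,2|g|$. Such a theory exists because following $\varphi$ never leads out of $H_D$. Give each entry the level 1. If the list is finite, repeat its last entry.

For $h\in H_D$, exactly one listed $t_g$ with $|g|\le|h|$ is consistent with $h$. There is at least one by construction. Any such $g$ is a prefix of $h$, and if there were two, the theory listed for the shorter would have prevented a listing for the longer. This unique $t_g$ is the theory selected at $h$. In particular, after an error in period $n$, every theory $t_g$ selected later has $|g|\ge n+1$.

Call an error *extra* if $\varphi$ is correct in that period. A selected theory $t_g$ can make an extra error only in a period $n>2|g|$. The periods $n_1<n_2<\cdots$ of extra errors therefore satisfy $n_1\ge1$ and $n_{k+1}>2n_k$. At most $1+\log_2N$ of them precede period $N$. ∎

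**Proof of Proposition 2.** Choose positive integers $k_n$ with $\sum_{n\ge0}1/k_n\le\eta/2$. For $|h|=n$, round $\ell(t,h)$ up to a multiple of $1/k_n$. The rounded function has values in $[0,1]$, and rounding changes the left side of (2) by at most $\eta/2$. It thus suffices to prove (2), with bound $\eta/2$, when $\ell(\cdot,h)$ takes finitely many values for each $h$.

Let $S(t,c)$ be the set of histories accepted by $(t,c)$. It is contained in $H_D$ and in
$$V(c)=\{h:(\delta\kappa)^{|h|}\ge c\},$$
which is finite by Assumption 1. Put $\mu(h)=\delta^{-|h|}$ and $\mu(W)=\sum_{h\in W}\mu(h)$. Note that $L(t,h)=\mu(h)s(t,h)$.

*Step 1: Admissible rankings.* Enumerate $H_D=\{g_1,g_2,\dots\}$, and for each $j$ fix an entry $f_j$ that accepts $g_j$. Let $W_j$ be the finite set of histories accepted by at least one of $f_1,\dots,f_j$, with $W_0=\varnothing$. Choose numbers $\beta_1\ge\beta_2\ge\cdots>0$ such that $\beta_j$ is at most the level of $f_j$ and
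$$\sum_j\beta_j\,\mu(W_j)\le\eta/2. \tag{3}$$
Since $\mu(W_j)\ge1$ for $j\ge1$, we have $\beta_j\to0$.

The *$j$th head* of a ranking is its initial segment ending with the first entry that accepts $g_j$. Call a ranking *admissible* if, for every $j$, all entries of its $j$th head have level at least $\beta_j$. The ranking $(f_1,f_2,\dots)$ is admissible.

For $c\in(0,1]$, let $J(c)$ be the number of indices $j$ with $\beta_j>c$. We claim that if $\Lambda$ is admissible and $d\in D$, then the ranking
$$\big(f_1,\dots,f_{J(c)},\,(d,c),\,\Lambda\big) \tag{4}$$
is admissible. If $j\le J(c)$, its $j$th head consists of entries among $f_1,\dots,f_j$, whose levels are at least $\beta_j$. If $j>J(c)$, its $j$th head consists of new entries and possibly the $j$th head of $\Lambda$. The new entries again have levels at least $\beta_j$, because $c\ge\beta_j$ and $\beta_i\ge\beta_j$ for $i\le J(c)$.

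*Step 2: Minimizers.* For each $N$, the function
$$\Phi_N(\Lambda)=\sum_{h\in H_D,\ |h|\le N}\mu(h)\,\ell(t^\Lambda_h,h)$$
takes finitely many values. Let $\Lambda_N$ minimize it among admissible rankings. Delete every entry of $\Lambda_N$ that is not selected at any history in $H_D$. This preserves the selections and admissibility. Infinitely many entries remain, because each accepts finitely many histories. Write $\ell_N(h)=\ell(t^{\Lambda_N}_h,h)$.

Fix $(d,c)$ and let $N$ be at least the length of every history in $V(c)$. Put $S=S(d,c)$ and $W=W_{J(c)}$. Form $\Lambda'$ from $\Lambda_N$ as in (4). Then $\Lambda'$ selects $d$ on $S\setminus W$ and agrees with $\Lambda_N$ outside $S\cup W$. Since $0\le\ell\le1$, minimality gives
$$0\le\Phi_N(\Lambda')-\Phi_N(\Lambda_N)\le\sum_{h\in W}\mu(h)[1-\ell_N(h)]-\sum_{h\in S\setminus W}\mu(h)[\ell_N(h)-\ell(d,h)].$$
We also have
$$\sum_{h\in S\cap W}\mu(h)[\ell_N(h)-\ell(d,h)]\le\sum_{h\in W}\mu(h)\ell_N(h).$$
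Combining the two,
$$\sum_{h\in S(d,c)}\mu(h)[\ell_N(h)-\ell(d,h)]\le\mu(W_{J(c)}). \tag{5}$$

*Step 3: The limit.* The *type* of an entry $(t,c)$ is the set $S(t,c)$ together with the restriction of $\ell(t,\cdot)$ to that set.

Every entry in the $j$th head of $\Lambda_N$ accepts only histories in $V(\beta_j)$. Its type therefore lies in a finite set that does not depend on $N$. Each such entry is selected at some history in $V(\beta_j)$, and different entries are selected at different histories. Thus the head has at most $|V(\beta_j)|$ entries, and only finitely many strings of types can occur as a $j$th head.

By a diagonal argument, there is a subsequence of the $N$'s along which, for every $j$, the string of types of the $j$th head is eventually equal to a fixed string $\omega_j$. Of any two of these strings, one is an initial segment of the other, because for large $N$ in the subsequence both come from heads of $\Lambda_N$. Their lengths are unbounded, because finitely many entries cannot accept all of $H_D$. Hence they are initial segments of a single infinite string of types.

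Choose an entry of each type in that string, and call the resulting sequence $\Lambda$. The first entry of $\Lambda$ to accept $g_j$ occupies the last position of $\omega_j$. Therefore $\Lambda$ is a ranking, and $\ell(t^\Lambda_{g_j},g_j)=\ell_N(g_j)$ for all large $N$ in the subsequence.

Write $\Delta_d(h)=\ell(t^\Lambda_h,h)-\ell(d,h)$. Since $S(d,c)$ is finite, (5) implies that, for all $d\in D$ and $c\in(0,1]$,
$$\sum_{h\in S(d,c)}\mu(h)\Delta_d(h)\le\mu(W_{J(c)})\le\sum_j\mu(W_j)\,\mathbf 1\{c<\beta_j\}. \tag{6}$$

*Step 4: Integration.* Fit is nonincreasing along a path, so $n<\tau(d,c)$ if and only if $h_n\in S(d,c)$. Moreover, for $x\in[0,1]$,
$$x\,\mathbf 1\{x\ge c\}=\int_0^1\mathbf 1\{x\ge\max(u,c)\}\,du.$$
Consequently,
$$
\begin{aligned}
E_d\sum_{n<\tau(d,c)}\Delta_d(h_n)
&=\sum_{h\in S(d,c)}\mu(h)\,s(d,h)\,\Delta_d(h)\\
&=\int_0^1\sum_{h\in S(d,\max(u,c))}\mu(h)\Delta_d(h)\,du\\
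&\le\int_0^1\sum_j\mu(W_j)\,\mathbf 1\{u<\beta_j\}\,du\ \le\ \eta/2.
\end{aligned}
$$
The two inequalities follow from (6) and (3). ∎

**Proof of Proposition 3.** We first consider an arbitrary $\ell$. Let $\Lambda$ be given by Proposition 2 with $\eta=1/2$. Fix $d\in D$ and put
$$A_N=E_d\sum_{n<N}\ell(t^\Lambda_{h_n},h_n),\qquad B_N=E_d\sum_{n<N}\ell(d,h_n).$$

Take $c=(\delta/4)^N$ and $\tau=\tau(d,c)$. The choice of $K$ gives $(\delta\kappa)^{KN}<c$, so $\tau\le KN$. There are $2^N$ histories of length $N$, and hence
$$P_d(\tau<N)\le P_d\big(L(d,h_N)<4^{-N}\big)\le2^{-N}.$$
Using $0\le\ell\le1$, (2), and $N2^{-N}\le1/2$, we obtain
$$A_N\le E_d\sum_{n<\tau}\ell(t^\Lambda_{h_n},h_n)+N2^{-N}\le B_{KN}+1. \tag{7}$$

Suppose next that the hypothesis of (ii) holds. Then $-\frac1n\log s(d,h_n)$ converges in probability to a constant $\lambda\ge\log(1/(\delta\kappa))>0$. Take $\tau=\tau(d,e^{-\lambda N})$ and fix $\zeta\in(0,1)$. With probability tending to one, the fit of $d$ is above $e^{-\lambda N}$ in period $\lceil(1-\zeta)N\rceil$ and below it in period $\lceil(1+\zeta)N\rceil$. Hence $\tau/N\to1$ in probability. Also $\tau\le1+\lambda N/\log(1/(\delta\kappa))$, so $\tau/N$ is bounded and $E_d|\tau-N|=o(N)$. The terms in (2) lie in $[-1,1]$, and therefore
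$$A_N\le B_N+\tfrac12+E_d|\tau-N|=B_N+o(N). \tag{8}$$

Now let $\ell(t,h)=|a(t,h)-\sigma(h)|$. Then $B_N=M_N(d,\sigma)$, and the triangle inequality gives $M_N(d,\Lambda)\le A_N+B_N$. Since $B_N\le B_{KN}$, part (i) follows from (7). Part (ii) follows from (8). ∎

**Proof of Proposition 4.** (i) For every $\zeta>0$,
$$M_N(d,\sigma)\le\frac{R_N(d,\sigma)}{\zeta}+\sum_{n<N}P_d\big(|2d(h_n)-1|<\zeta\big).$$
Suppose that $d$ is decisive and $\sigma$ is effective at $d$. Dividing by $N$, and letting first $N\to\infty$ and then $\zeta\downarrow0$, gives $M_N(d,\sigma)=o(N)$. By Proposition 3(i), $R_N(d,\Lambda)\le M_N(d,\Lambda)=o(N)$. The stated equivalence follows because every ranking induces a strategy.

(ii) For $d\in D_\varepsilon$, the increments of $\log L(d,h_n)$ are independent and identically distributed under $P_d$. They equal $\log(1-\varepsilon)$ with probability $1-\varepsilon$ and $\log\varepsilon$ otherwise. Hence Proposition 3(ii) applies. The claim follows from (1), because a Banach limit is linear, is monotone, and extends the ordinary limit. ∎

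**Proof of Proposition 5.** (i) Apply (7) to $\ell(t,h)=(t(h)-\rho(h))^2$, for which $B_N=Q_N(d,\rho)$. Since $(x+y)^2\le2x^2+2y^2$,
$$Q_N(d,\Lambda)\le2A_N+2B_N\le4B_{KN}+2.$$

(ii) Let $\xi(h)=\sum_tw(t)L(t,h)$, and let $\rho(h)=\xi(h1)/\xi(h)$ on $H_D$, with $\rho$ arbitrary elsewhere. Pinsker's inequality and the chain rule for relative entropy give Solomonoff's bound,
$$2Q_N(d,\rho)\le E_d\log\frac{L(d,h_N)}{\xi(h_N)}\le\log\frac1{w(d)}\qquad\text{for all }N.$$
Now apply (i).

(iii) Enumerate $D$ consistently with the order, so that $d$ has index at most $r(d)$. Give the $i$th theory the weight $1/(i(i+1))$, scaling the weights up to sum to one if $D$ is finite. An error adds $(1-2\varepsilon)^2$ to the squared forecast error and $1-2\varepsilon$ to the payoff loss, while other periods add nothing to either. Thus $R_N(d,\Lambda)=Q_N(d,\Lambda)/(1-2\varepsilon)$, and (ii) applies. ∎

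**Proof of Proposition 6.** Fix $k\ge1$ and put $m=2^k$. Divide time into blocks of $k+1$ periods, and let $z_i\in\{0,1\}^k$ be the first $k$ outcomes of block $i$.

For each sequence $u=(u_1,u_2,\dots)$ in $\{0,1\}^k$, define a process $d_u$ as follows. It takes the value $1/2$ in the first $k$ periods of each block. In the last period of block $i$, it takes the value $p$ if $z_i=u_i$ and the value $q$ otherwise. Let $D$ be the set of these processes.

Draw the coordinates of $u$ independently and uniformly, and let $d_u$ generate the data. Let $d_v$ be the theory that $\pi$ selects in the last period of block $i$. Every theory gave probability $1/2$ to each outcome in $z_i$, so $v$ depends only on the earlier blocks and the random device. Therefore $v_i$, $u_i$, and $z_i$ are independent, and the last two are uniform.

(i) Take $p=1/4$ and $q=3/4$. Under each $d_u$, the blocks make independent and identically distributed contributions to $\log L(d_u,\cdot)$. The hypothesis of Proposition 3(ii) thus holds. Let $\sigma$ equal $1/2$ in the first $k$ periods of each block and $1$ in the last. Under every $d_u$, it makes $1/m$ expected errors per block.

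The procedure $\pi$ errs in the last period of block $i$ if and only if exactly one of $u_i$ and $v_i$ equals $z_i$. This has probability $2(m-1)/m^2$. It makes no other errors. The average over $u$ of $M_N(d_u,\pi)/N$ therefore converges to $2(m-1)/(m^2(k+1))$. These ratios are bounded, so by Fatou's lemma some $u$ satisfies
$$\limsup_N\frac{M_N(d_u,\pi)}N\ge2\Big(1-\frac1m\Big)\lim_N\frac{M_N(d_u,\sigma)}N.$$
Choose $k$ so that $2(1-1/m)>\alpha$. For both $\pi$ and $\sigma$ we have $R_N=M_N/2$, which gives the last claim.

(ii) Take $k=1$, $p=3/4$, and $q=1/2$. Always predicting 1 incurs no loss. With probability $1/4$ we have $u_i=z_i\ne v_i$. In that event $\pi$ tosses a coin when 1 has probability $3/4$, and loses $1/4$. The average over $u$ of $R_N(d_u,\pi)/N$ thus converges to $1/32$. By bounded convergence, $\pi$ cannot be effective at every $d_u$. ∎
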